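# Safe Learning of Lipschitz Matched Uncertainties: A Channel Capacity Law for High-Dimensional Deadbeat Loops

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies the quadratic cost that a learning based tube controller must pay to regulate a control affine discrete time system whose matched uncertainty is known only to be bounded and $L$-Lipschitz. There is no noise, and the learning component may use $U>1$ times the bound on the uncertainty. For incrementally exponentially stable tubes, we give a dithered controller that always satisfies the constraints and drives the state to the origin almost surely, without a small gain or realizability condition. Suppose, in addition, that the loop is deadbeat, with the state equivalent to a fixed number of past inputs. We then determine the exponent of the minimax cost of learning over repeated maneuvers, in excess of a constant allowance per maneuver. As first the dimension $d$ and then $L$ tend to infinity, the exponent per state coordinate tends to $\frac12\log(1+U^{-2})$, the capacity of a Gaussian channel. Every deterministic controller pays $L^{\Omega(d)}$ in this regime. The results concern control cost, not computation.

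**Index Terms—** safety critical systems, model predictive control, adaptive control, dither, channel capacity

## I. Introduction

A learning controller for a safety critical system must respect constraints before it knows the dynamics. Tube based model predictive control (MPC) [2] makes this possible by treating both the uncertainty and the actions of the learner as bounded disturbances. The designer must then decide how much control authority the learner receives.

Mishra, Gasparino, Velasquez and Chowdhary [1] combine tube MPC with a deep network that cancels an unstructured matched uncertainty. Their convergence theorem assumes that the reconstruction error of each successive network is at most a small multiple of $\|x\|^2$. This leaves open what it costs to learn an uncertainty that has no such representation, and how that cost depends on the authority of the learner.

Existing results fall into two groups. If the uncertainty belongs to a known parametric or kernel class, its learning cost can depend mildly on the dimension [3], [4]. Nearest neighbor and set membership methods [5], [6] need only Lipschitz continuity. Their guarantees rest on covering the visited region at a resolution of order $1/L$, which takes $L^{\Theta(d)}$ samples in the worst case. Safety can also restrict the information available to a learner [7].

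Our main goal is to show that regulation does not require this covering, and to identify what it does require. For deadbeat loops in high dimension, and for large $L$, the learning cost has the exponential order of

$$\left(1+\frac{(\text{bound on the uncertainty})^2}{(\text{authority of the learner})^2}\right)^{d/2}.$$

The Lipschitz constant has disappeared from the exponent, and more authority brings the base as close to one as desired.

The formula has a communication interpretation. To remain unpredictable, the uncertainty must keep driving the state to places where it has not been observed. Its output is therefore a message that it sends to itself through the plant, and the controller can jam this message with dither. Only the messages that survive jamming have to be learned separately. The dependence on the dither itself costs a polynomial factor.

Several ingredients have precedents. Dither is classical in control [8], and random perturbations are known to make online learning easier [9]. Low degree approximation of Lipschitz functions under a fixed Gaussian measure is standard, and sharp entropy bounds are given in [10]. Here the state distribution depends on the unknown function and on the learner. We handle this with an iteration in the style of regularity and entropy duality arguments [11], [12]. We also use exponential weights [13] and changes of scale similar to zooming [14]. The converse draws on list decoding against a jammer [15], with the added requirement that the decoder be Lipschitz.

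Our contributions are summarized below:

- (a) We bound the entropy of Lipschitz maps uniformly over all dithered trajectories with bounded Lipschitz drift (Lemma 1).
- (b) For incrementally exponentially stable tubes, we obtain safe regulation and a cost bound for every bounded uncertainty with a known Lipschitz constant (Theorem 1). For loops that are deadbeat in one step, a gradient law for the output layer suffices (Proposition 3).
- (c) For deadbeat loops and repeated maneuvers, we prove the capacity law, with a converse for all randomized learning controllers (Theorem 2). Deterministic controllers cannot attain it (Proposition 1).

Our constants depend strongly on $L$, so the advantage is asymptotic in the dimension. The controllers are not computationally efficient.

### Organization

The problem is stated in §II. The learning and MPC components are described in §III and §IV. The algorithm and main results appear in §V, an example in §VI, and conclusions in §VII. All proofs are in the appendix.

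### Notations

Vector norms are Euclidean and logarithms are natural. The closed ball of radius $r$ about the origin is $B_r$, and $\operatorname{Proj}_r$ is the projection onto it. Finite sequences are identified with stacked vectors, and $v_{<t}$ denotes the terms of $v$ before index $t$. The pseudo-inverse of $g$ is $g^\dagger$. The letter $K$ denotes a constant that does not depend on the dimensions and may change between occurrences.

## II. Problem setup

Consider the system

$$x_{t+1}=f(x_t)+g(x_t)\big(u_t+h(x_t)\big),\tag{1}$$

where

- (1-a) the constraints are $x_t\in\mathcal X\subset\mathbb R^d$ and $u_t\in\mathbb U\subset\mathbb R^m$;
- (1-b) $f$ and $g$ are known, $\operatorname{rank}g(x)=m$, and the state is measured exactly, so that $h(x_t)$ is known once step $t$ is complete;
- (1-c) $h$ is an unknown member of $\mathcal H_L$, the set of $L$-Lipschitz maps $\mathbb R^d\to B_1\subset\mathbb R^m$, where $L\ge1$ is known.

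Inputs are thus measured in units of the bound on $h$. As in [1], the control is split into two parts,

$$u_t=\kappa(x_t)+u_t^a,\qquad \|u_t^a\|\le U,\tag{2}$$

where $U>1$ and $\kappa$ is a given MPC law with an invariant tube $\mathcal X_c$. In terms of the *net input* $v_t:=u_t^a+h(x_t)$,

$$x_{t+1}=F(x_t,v_t):=f(x_t)+g(x_t)\big(\kappa(x_t)+v_t\big).$$

We write $\Phi_t(x,v)$ for the state reached from $x$ after the net inputs $v_0,\dots,v_{t-1}$. A *learning controller* is any measurable rule that selects $u_t^a\in B_U$ from the observations so far and private randomness.

A *mission* is a list of $n$ *maneuvers*, each given by an initial state in $\mathcal X_c$ and a finite duration. The controller does not know the list. It is told when a maneuver begins, and it keeps its memory between maneuvers. Both $h$ and the mission are fixed before the controller draws its randomness. Let $\mathcal J$ be the sum of $\|x_t\|^2$ over all steps of the mission.

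Even a controller that knows $h$ pays for every maneuver. We therefore grant an allowance $H$ per maneuver and define the *cost of learning* by

$$T(L,H):=\inf_{\text{controllers}}\ \sup_{h\in\mathcal H_L,\ \text{missions}}\big(\mathbb E\mathcal J-Hn\big).\tag{3}$$

**Problem Statement 1.** Construct a learning controller that satisfies (1-a) and regulates (1) for every $h\in\mathcal H_L$, and determine the exponential growth rate of $T(L,H)$ with the dimension.

## III. Learning based controller

The learner works in *episodes* of bounded length. Step $t$ of an episode has a dither radius $R_t$ and a tolerance $r_t$. We apply

$$u_t^a=-\hat h_t+R_t\zeta_t,\tag{4}$$

where $\hat h_t$ estimates $h(x_t)$ and the $\zeta_t$ are independent and uniform on $B_1$. The episode *fails*, and stops, after the first step with $\|h(x_t)-\hat h_t\|>r_t$. It *succeeds* if all its steps are completed without failure.

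### A. Construction of the hidden layer

Until a failure occurs, the net inputs have the following form.

**Definition 1.** Fix $\Lambda>0$ and positive numbers $(R_t,r_t)_{t=1}^N$. A random vector $V$ in $\mathcal V:=\prod_{t=1}^N B_{R_t+r_t}\subset\mathbb R^{Nm}$ is a *dithered sequence* if

$$V_t=R_t\zeta_t+a_t(V_{<t})$$

for some $\Lambda$-Lipschitz maps $a_t$ with values in $B_{r_t}$.

The next lemma provides one finite bank of features that serves all these distributions.

**Lemma 1.** *Let $\mathcal F$ be a nonempty convex set of $\Lambda$-Lipschitz maps from $\mathcal V$ to a Euclidean space of dimension at most $Nm$. Suppose that $\mathcal F$ is compact and has diameter at most $D$ in the supremum norm. For every $\epsilon>0$ there is a finite set $\mathcal G\subset\mathcal F$ such that the following hold.*

*(i) For each $G^\circ\in\mathcal F$ there is $G^*\in\mathcal G$ with $\mathbb E\|G^\circ(V)-G^*(V)\|^2\le\epsilon^2$ for all dithered sequences $V$.*

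*(ii) With $K$ depending only on $N,\Lambda,D,\epsilon$ and $(R_t,r_t)_t$,*

$$\log|\mathcal G|\le Ke^{K\sqrt m}\prod_{t=1}^N\Big(1+\frac{r_t^2}{R_t^2}\Big)^{m/2}.$$

Notice that the Lipschitz constant and the accuracy enter only the subexponential factor.

### B. Adaptive learning of the output layer

Our features are sequences $G=(G_t)_t$ in which $G_t$ depends only on the earlier net inputs of the episode. Given a bank $\mathcal G$, a bias $b$ and a probability vector $(w_G)_{G\in\mathcal G}$, we use

$$\hat h_t=\operatorname{Proj}_1\Big(b+\sum_{G\in\mathcal G}w_GG_t(v_{<t})\Big).\tag{5}$$

The weights stay fixed during an episode. After a failure at step $t$, we set

$$w_G\leftarrow w_G\exp\Big(-\frac{\|h(x_t)-b-G_t(v_{<t})\|^2}{2\bar D^2}\Big)\tag{6}$$

and renormalize. The scale $\bar D$ is specified in §V.

## IV. Model predictive controller

We use only the following properties of $\kappa$. They concern the tube around the origin, which is also where the convergence analysis of [1] takes place.

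**Assumption 1.** There are $\rho>0$, $c\ge1$ and $\lambda\in(0,1)$ such that $0\in\mathcal X_c\subset\mathcal X\cap B_\rho$ and $F(0,0)=0$, and the following hold for all $x,x'\in\mathcal X_c$.

(i) $\kappa(x)+B_U\subset\mathbb U$ and $F(x,B_{U+1})\subset\mathcal X_c$.

(ii) For all $t$ and all sequences $v,v'$ in $B_{U+1}$,

$$\|\Phi_t(x,v)-\Phi_t(x',v')\|\le c\lambda^t\|x-x'\|+c\sum_{i=0}^{t-1}\lambda^{t-1-i}\|v_i-v_i'\|.\tag{7}$$

Incremental stability is a common basis for nonlinear tube design [16]. It is stronger than the input-to-state stability used in [1]. The exact law needs a further assumption.

**Assumption 2 (deadbeat loop).** There is $\nu\ge1$ such that, for $v,v'\in(B_{U+1})^\nu$, the state $\Phi_\nu(x,v)$ does not depend on $x\in\mathcal X_c$, and

$$\|v-v'\|\le c\,\|\Phi_\nu(0,v)-\Phi_\nu(0,v')\|.$$

For example, a controllable linear system whose controllability indices all equal $\nu$ satisfies Assumption 2 under deadbeat feedback. In that case $d=\nu m$.

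Fix a design parameter $A\ge U$, and put

$$\mu=\frac{1+\lambda}2,\qquad c_1=\frac{2c}{1-\lambda},\qquad c_2=c\rho+3c_1(U-1),$$

$$c_3=1+2Lc_2,\qquad \sigma_j=\frac{2^{-j}(U-1)}{4AcL}.$$

Let $\tau$ and $q$ be the least positive integers such that

$$c_2\mu^{\tau-1}\le\sigma_1,\qquad c(c_2+U+3c_3)\le2^q\sigma_0.\tag{8}$$

If Assumption 2 is not imposed, let $\nu$ be the least positive integer with $\lambda^\nu\rho\le\sigma_0$.

An episode of *level* $j\ge0$ has steps $t=0,\dots,\tau-1$, with

$$R_t=2^{-j}(U-1)\mu^t,\qquad r_t=R_t/A.\tag{9}$$

An episode of level $0$ begins with $\nu$ additional *jamming steps* $t=-\nu,\dots,-1$. In these steps $R_t=U$, $r_t=1$ and $\hat h_t=0$, so they cannot fail. At every step, $\|u_t^a\|\le U$ and $R_t+r_t\le U+1$.

Let $\mathcal F_j$ consist of the maps $G=(G_0,\dots,G_{\tau-1})$ on $\prod_tB_{R_t+r_t}$ such that each $G_t$ depends only on $v_{<t}$, is $c_1L$-Lipschitz, and has norm at most $c_32^{-j}$. This set is convex, and it is compact by the Arzelà–Ascoli theorem.

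Level $j$ has a bias $b_j$, with $b_0=0$. Its learning target is

$$G_t^h(v_{<t}):=h(\bar x_t)-b_j,$$

where $\bar x_t$ is the state that $v_{<t}$ would produce if the episode started at the origin.

**Lemma 2.** *Let Assumption 1 hold. Consider an episode of level $j$ that starts in $\mathcal X_c$ and, for $t\ge0$, uses estimates $\operatorname{Proj}_1(b_j+y_t)$ with $\|y_t\|\le c_32^{-j}$. If $j\ge1$, suppose also that $x_0\in B_{\sigma_j}$ and $b_j\in h(B_{\sigma_j})$. Then the following hold.*

*(i) $G^h\in\mathcal F_j$.*

*(ii) At each executed step $t\ge0$,*

$$\|x_t\|\le c_22^{-j}\mu^t,\qquad \|h(x_t)-b_j-G_t^h(v_{<t})\|\le r_t/4.$$

*(iii) After a success, $x_{\tau-1},x_\tau\in B_{\sigma_{j+1}}$. After a failure at step $t$, $\|x_{t+1}\|\le2^q\sigma_j$.*

## V. Algorithm and stability

Put $r_*=(U-1)\mu^\tau/A$. To obtain the bank $\mathcal G_j$, multiply the radii and the arguments and values of $\mathcal F_j$ by $2^j$, apply Lemma 1 with

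$$\Lambda=2\sqrt\tau\,c_1L,\qquad D=2\sqrt\tau\,c_3,\qquad\epsilon^2=4^{-q-2}r_*^2,$$

and scale back. All levels $j\ge1$ use rescaled copies of one bank. Each level keeps its own weights and uses $\bar D=3c_32^{-j}$ in (6).

**Algorithm 1: dithered MPC**

1. Set $b_0=0$ and give every bank uniform weights.
2. At the start of each maneuver, set $j=0$.
3. Until the maneuver ends, repeat:
   - Run an episode of level $j$, using (2), (4) and (5).
   - If it succeeds, set $b_{j+1}=h(x_{\tau-1})$ unless $b_{j+1}$ is already defined. Then replace $j$ by $j+1$.
   - If it fails, update the weights of level $j$ by (6). Then replace $j$ by $\max\{j-q,0\}$.

An episode interrupted by the end of a maneuver is abandoned. By Lemma 2(iii) and induction, every episode satisfies the hypotheses of Lemma 2. Define

$$M:=(1+U^{-2})^{\nu m/2}(1+A^{-2})^{\tau m/2},\qquad H_0:=2\nu\rho^2+\frac{2c_2^2}{1-\mu^2}.$$

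In the next two results, $K$ depends only on $U,A,L,c,\lambda,\rho$ and $\nu$.

**Lemma 3.** *Let Assumption 1 hold, and fix $h\in\mathcal H_L$ and a mission. Let $n_j$ and $n_j^-$ be the expected numbers of episodes of level $j$ that start and that fail, respectively. Then*

$$n_j^-\le4^{-q-1}n_j+Ke^{K\sqrt m}M.$$

**Theorem 1.** *Let Assumption 1 hold. For every $h\in\mathcal H_L$, Algorithm 1 satisfies (1-a) for all realizations of the dither. For every mission of $n$ maneuvers,*

$$\mathbb E\mathcal J\le H_0n+Ke^{K\sqrt m}M.\tag{10}$$

*If a maneuver is continued indefinitely, then $x_t\to0$ almost surely.*

Given the constants of the tube, (10) does not involve the state dimension. If $A=U\ge2$ and $\rho=O(U)$, with $c$ and $\lambda$ fixed, then $\nu+\tau=O(\log(UL))$. Hence

$$\log M=O\big(m\log(UL)/U^2\big).\tag{11}$$

For a deadbeat loop, neither $\nu$ nor $H_0$ depends on $A$ or $L$. Taking $A$ large leaves only the jamming steps in the exponent. Our main result shows that the resulting exponent is optimal.

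**Theorem 2.** *Fix $U>1$, $\nu,c,\lambda,\rho$, an allowance $H\ge H_0$, and $\eta>0$. Let*

$$C:=\tfrac12\log(1+U^{-2}).$$

*There are $L_0$ and, for each $L\ge1$, an integer $m_0$ such that the following hold for every system that has $m\ge m_0$ and satisfies Assumptions 1 and 2 with these constants.*

*(i) $T(L,H)\le e^{\nu m(C+\eta)}$.*

*(ii) If $L\ge L_0$, then $T(L,H)\ge e^{\nu m(C-\eta)}$.*

The number $C$ is the Shannon capacity of a Gaussian channel with signal power $1$ and noise power $U^2$. Authority $1$ is enough to cancel a known $h$. Theorem 2 quantifies what additional authority buys when $h$ is unknown.

Randomization is essential, since the exponent for deterministic controllers grows without bound in $L$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. For every deterministic learning controller there are $h\in\mathcal H_L$ and a single maneuver with*

$$\mathcal J\ge\frac1{11c^2}\Big\lfloor\tfrac12\big(L/(2c)\big)^{\nu m/2}\Big\rfloor.$$

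The converse in Theorem 2 uses many maneuvers. A weaker exponential bound holds for one maneuver, even without the architecture (2).

**Proposition 2.** *Let $g$ be constant, $L\ge6\|g^\dagger\|$, and $Y:=\sup_{x\in\mathcal X}\|g^\dagger x\|<\infty$. Let $x_0\in\mathcal X$ satisfy $\|g^\dagger x_0\|\ge1$. Suppose that a randomized causal controller started at $x_0$ keeps the state in $\mathcal X$ almost surely for every $h\in\mathcal H_L$. Then, for some $h\in\mathcal H_L$, with probability at least $1/2$,*

$$\|g^\dagger x_t\|\ge\tfrac23\quad\text{for all }t<\Big\lfloor\tfrac12\exp\frac{m-1}{324Y^2}\Big\rfloor.$$

When $Y=O(U)$, this matches (11) up to the logarithmic factor.

Finally, for $\nu=1$, the gradient law for the output layer used in [1] attains the optimal exponent, provided it has a fixed normalization and suitable features.

**Proposition 3.** *Let Assumptions 1 and 2 hold with $\nu=1$, and fix $\theta\in(0,1)$. Theorem 1 remains true, with $K$ also depending on $\theta$, if the banks and (6) are replaced by the explicit infinite width features (15) and the gradient law (16).*

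## VI. Example

Consider $m$ copies of the wing-rock model of [1], coupled through an arbitrary $h\in\mathcal H_L$. With roll angles $\delta\in\mathbb R^m$, roll rates $p\in\mathbb R^m$ and sampling period $\Delta$,

$$\delta_{t+1}=\delta_t+\Delta p_t,\qquad p_{t+1}=p_t+\Delta\big(u_t+h(\delta_t,p_t)\big).$$

MPC with horizon two and terminal state zero gives $\kappa=-\delta/\Delta^2-2p/\Delta$. Under this law,

$$\delta_t=\Delta^2v_{t-2},\qquad \delta_t+\Delta p_t=\Delta^2v_{t-1}.$$

Let $\mathcal X_c$ be the set on which both $\|\delta\|$ and $\|\delta+\Delta p\|$ are at most $\Delta^2(U+1)$. If $\mathcal X_c\subset\mathcal X$ and $B_{4U+3}\subset\mathbb U$, then both assumptions hold with $\nu=2$ and constants independent of $m$.

Here $d=2m$. In the limit of Theorem 2, each additional state coordinate multiplies the cost of learning by $\sqrt{1+U^{-2}}$. This factor is about $1.118$ for $U=2$ and $1.005$ for $U=10$. For deterministic controllers it is at least $\sqrt{L/(2c)}$.

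## VII. Conclusion

Dither allows safe regulation of bounded Lipschitz matched uncertainties in incrementally exponentially stable tubes, without covering the state space. For high-dimensional deadbeat loops with large $L$, the exponent of the learning cost over repeated maneuvers is a Gaussian channel capacity determined by the authority of the learner. We have not determined the exact exponent for a single maneuver or for loops that are not deadbeat. Noisy measurements and efficient implementations also remain open.

## Appendix

We use four standard facts.

**(F1)** By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Composing with $\operatorname{Proj}_1$ keeps the values in $B_1$.

**(F2)** A $\delta$-separated subset of a ball of radius $r$ in an $n$-dimensional Euclidean space has at most $(1+2r/\delta)^n$ points. A maximal such subset is a $\delta$-net.

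**(F3)** If $z$ is uniform on the unit sphere of $\mathbb R^m$, $\|y\|\le1$ and $0<a<1$, then

$$\mathbb P(\langle y,z\rangle\ge a)\le(1-a^2)^{(m-1)/2}.$$

Indeed, the convex hull of the cap lies in a ball of radius $\sqrt{1-a^2}$, and surface area is monotone on convex bodies.

**(F4)** Let $Z$ be standard Gaussian, and let $\Pi_k$ be the orthogonal projection in $L^2$ onto polynomials in $Z$ of degree at most $k$. For every Lipschitz vector valued map $\Gamma$, the Hermite expansion gives

$$\mathbb E\|\Gamma(Z)-\Pi_k\Gamma(Z)\|^2\le\frac1{k+1}\sum_i\mathbb E\|\partial_i\Gamma(Z)\|^2;$$

see [10, §2.3.2].

### Proof of Lemma 1

*Step 1: Gaussian coordinates.* For $Z$ standard Gaussian in $\mathbb R^m$, put

$$\psi(r)=\mathbb P(\|Z\|\le r)^{1/m},\qquad\Psi(z)=\psi(\|z\|)\,z/\|z\|,\qquad\Psi(0)=0.$$

Then $\Psi(Z)$ is uniform on $B_1$. The quantity $(\psi(r)/r)^m$ is $\operatorname{vol}B_1$ times the average Gaussian density on $B_r$. It therefore decreases in $r$, and it is at most $(2\pi)^{-m/2}\operatorname{vol}B_1\le(e/m)^{m/2}$. Hence $0\le\psi'(r)\le\psi(r)/r\le\sqrt{e/m}$, so $\Psi$ is $\sqrt{e/m}$-Lipschitz.

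Realize all dithered sequences on one probability space by taking $\zeta_t=\Psi(Z_t)$.

*Step 2: a finite set of tests.* A *test* is a pair $(V,W)$, where $V$ is a dithered sequence and $W=\varphi(V)$ for some $\varphi\in\mathcal F-\mathcal F$. Each such $\varphi$ is $2\Lambda$-Lipschitz and bounded by $D$.

By induction on $t$, there is $K_1$, independent of $m$, such that every test is bounded by $K_1$ and is a $K_1/\sqrt m$-Lipschitz function of $(Z_1,\dots,Z_N)$. Put

$$\beta=\frac{\epsilon^2}{4D(2\Lambda+1)},\qquad k=\lceil16NK_1^2/\beta^2\rceil.$$

A test has $Nm$ partial derivatives. By (F4), it is within $\beta/4$ in $L^2$ of its projection under $\Pi_k$. These projections lie in a ball of radius $K_1$ in a space of dimension at most $2Nm\binom{Nm+k}{k}$.

Let $\mathcal T$ be a maximal $\beta$-separated set of tests. Its projections are $\beta/2$-separated, so (F2) gives

$$\log|\mathcal T|\le2Nm\binom{Nm+k}{k}\log(1+4K_1/\beta).\tag{12}$$

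This bound is polynomial in $m$. Every test is within $\beta$ of a member of $\mathcal T$.

*Step 3: a common reference measure.* Let $s=2D\sqrt N/\epsilon$, and define

$$\rho_t^2=R_t^2+r_t^2+\frac{2sR_tr_t}{\sqrt m},\qquad\Omega=\mathcal V\cap\prod_tB_{\rho_t}.$$

For a dithered sequence, $\|V_t\|^2\le R_t^2+r_t^2+2R_t\langle\zeta_t,a_t\rangle$. Since $\zeta_t$ is independent of $V_{<t}$, we have $\mathbb E\langle\zeta_t,a_t\rangle^2\le r_t^2/m$. Chebyshev's inequality gives $\mathbb P(V\notin\Omega)\le N/s^2$.

The density of $V$ is at most $\prod_t(\operatorname{vol}B_{R_t})^{-1}$. Let $Q$ be the uniform probability measure on $\Omega$. On $\Omega$, the density of $V$ with respect to $Q$ is at most

$$M':=\prod_t(\rho_t/R_t)^m\le\prod_t e^{s\sqrt m\,r_t/R_t}\big(1+r_t^2/R_t^2\big)^{m/2}.\tag{13}$$

Consequently, each $(V',W')\in\mathcal T$ defines a linear functional

$$\mathcal L(\varphi)=\mathbb E\big[\langle\varphi(V'),W'\rangle\mathbf 1_{\{V'\in\Omega\}}\big]$$

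of norm at most $D\sqrt{M'}$ on vector valued $L^2(Q)$. We identify $\mathcal L$ with the element of $L^2(Q)$ that represents it.

*Step 4: a short description of each target.* The image of $\mathcal F$ in $L^2(Q)$ is compact and convex. Define the *move* associated with a member of $\mathcal T$ as follows. Given $G\in\mathcal F$, project

$$G+\frac{\epsilon^2}{2D^2M'}\mathcal L$$

onto that image, and select a preimage in $\mathcal F$ by a fixed rule. Let $\mathcal G$ consist of all elements reachable from one fixed element of $\mathcal F$ in at most $4D^4M'/\epsilon^4$ moves. Then

$$\log|\mathcal G|\le4D^4M'\epsilon^{-4}\log(1+|\mathcal T|),$$

and (ii) follows from (12) and (13).

For (i), let $G$ be the current element and put $\varphi=G^\circ-G$. Suppose that $\mathbb E\|\varphi(V)\|^2>\epsilon^2$ for some dithered sequence $V$. Choose $(V',W')\in\mathcal T$ within $\beta$ of $(V,\varphi(V))$. Its functional satisfies

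$$\mathcal L(\varphi)\ge\epsilon^2-2\Lambda D\beta-D\beta-D^2N/s^2=\epsilon^2/2.$$

Projection is nonexpansive and fixes $G^\circ$. The corresponding move therefore decreases $\|G^\circ-G\|^2_{L^2(Q)}$ by at least $\epsilon^4/(4D^2M')$. This quantity is initially at most $D^2$. After at most $4D^4M'/\epsilon^4$ moves, no such $V$ remains. ∎

### Proof of Lemma 2

Suppose that $\|v_i\|\le R_i+r_i\le2R_i$ for $0\le i<t$. Compare with the zero trajectory in (7), and use $c\sum_{i=0}^{t-1}\lambda^{t-1-i}\mu^i\le c_1\mu^t$. This gives

$$\|x_t\|\le\big(c\|x_0\|+2c_1R_0\big)\mu^t\le c_22^{-j}\mu^t.\tag{14}$$

Here we used $\|x_0\|\le\rho$ if $j=0$, and $c\|x_0\|\le R_0$ if $j\ge1$. The same bound holds for $\bar x_t$.

(i) By (7), $G_t^h$ is $c_1L$-Lipschitz. Its norm is at most $1$ if $j=0$. If $j\ge1$, its norm is at most $L(\|\bar x_t\|+\sigma_j)\le2Lc_22^{-j}$.

(ii) The first claim is (14). If $j=0$ and Assumption 2 is imposed, then $x_t=\bar x_t$ for $t\ge0$. Otherwise (7), together with the choice of $\nu$ when $j=0$, gives

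$$L\|x_t-\bar x_t\|\le Lc\lambda^t\sigma_j\le r_t/4.$$

(iii) The claim about success follows from (14) and (8). At a failure, (i), (ii) and $r_t\le2^{-j}$ give $\|h(x_t)-b_j-y_t\|\le3c_32^{-j}$. Projection onto $B_1$ does not increase this error. Thus $\|v_t\|\le(U+3c_3)2^{-j}$, and

$$\|x_{t+1}\|\le c\|x_t\|+c\|v_t\|\le2^q\sigma_j.\qquad∎$$

### Proof of Lemma 3

The target $G^h$ is fixed from the first visit to level $j$. Let $G^*\in\mathcal G_j$ be its approximant from Lemma 1.

Condition on the history at the start of an episode of level $j$. The initial state and the weights are then fixed. Hence $h(x_t)-\hat h_t$ is a $2c_1L$-Lipschitz function of $v_{<t}$. Let $a_t$ be its composition with $\operatorname{Proj}_{r_t}$, and let $V$ be the resulting dithered sequence. We drive $V$ by the actual dither, extended independently if the episode stops early. At every executed step, $V_{<t}=v_{<t}$. By Lemma 1, the conditional expectation of $\|G^*(V)-G^h(V)\|^2$ is at most $4^{-j}\epsilon^2$.

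At a failure, put $z_G=h(x_t)-b_j-G_t(v_{<t})$. Lemma 2 gives $\|z_G\|\le\bar D$, and failure implies $\|\sum_Gw_Gz_G\|>r_t$. The function $z\mapsto\exp(-\|z\|^2/(2\bar D^2))$ is concave on $B_{\bar D}$. The sum of the weights in (6), before renormalization, is therefore at most $\exp(-r_t^2/(2\bar D^2))$.

The weight of $G^*$ starts at $1/|\mathcal G_j|$ and never exceeds one. It follows that

$$\sum_{\text{failures}}r_t^2\le\sum_{\text{failures}}\|z_{G^*}\|^2+2\bar D^2\log|\mathcal G_j|.$$

By Lemma 2(ii), $\|z_{G^*}\|^2\le r_t^2/8+2\|G^*(V)-G^h(V)\|^2$. Extend the sum of the last term to all episodes of level $j$, use $r_t\ge2^{-j}r_*$, and take expectations. We obtain

$$\tfrac78r_*^2n_j^-\le2\epsilon^2n_j+18c_3^2\log|\mathcal G_j|.$$

The choice of $\epsilon$ and Lemma 1(ii) complete the proof. ∎

### Proof of Theorem 1

We always have $\|u_t^a\|\le U$, and hence $\|v_t\|\le U+1$. Assumption 1(i) gives (1-a).

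The rule for changing levels implies

$$n_0\le n+\sum_{i=0}^qn_i^-,\qquad n_j\le n_{j-1}+n_{j+q}^-\quad(j\ge1).$$

The sum $S=\sum_j4^{-j}n_j$ is finite because the mission is finite. By Lemma 3,

$$S\le n+\frac S4+4^q\sum_j4^{-j}n_j^-\le n+\frac S2+Ke^{K\sqrt m}M.$$

By Lemma 2(ii), an episode of level $j$ costs at most $4^{-j}H_0/2$, including any jamming steps. This proves (10).

The algorithm does not use the durations. By monotone convergence, the bound also holds when the last maneuver is infinite. Then $\sum_t\|x_t\|^2<\infty$ almost surely. ∎

### Proof of Theorem 2

(i) For fixed $L$, (8) gives $\tau=O(\log A)$ as $A\to\infty$. Choose $A$ so that $\tau/A^2\le\eta$. Then $M\le e^{\nu mC+\eta m/2}$, and (10) proves the claim for large $m$.

(ii) We construct a random uncertainty and a random mission. We may assume $\eta<C$.

*Step 1: a codebook.* For $0<\delta<1/3$, put

$$\varrho^2=1+U^2+2\delta,\qquad C_\delta=-\tfrac12\log\big(1-(1-3\delta)^2/\varrho^2\big).$$

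Since $C_\delta\to C$ as $\delta\to0$, we can fix $\delta$ with $C_\delta-\delta>C-\eta/2$. Let $P=\lfloor e^{m(C_\delta-\delta)}\rfloor$, and fix an integer $\ell_0>\delta^{-1}\log(1+2\varrho/\delta)$. For large $m$, there are unit vectors $z_1,\dots,z_P$ with two properties:

- For each $y\in B_\varrho$, at most $\ell_0$ indices satisfy $\langle y,z_k\rangle>1-2\delta$.
- For each $u$, $P^{-1}\sum_k\langle u,z_k\rangle^2\le2\|u\|^2/m$.

To see this, draw the vectors independently and uniformly. If the first property fails, some point of a fixed $\delta$-net of $B_\varrho$ has inner product above $1-3\delta$ with $\ell_0$ of them. By (F2) and (F3), this has probability at most

$$(1+2\varrho/\delta)^m\big(Pe^{-(m-1)C_\delta}\big)^{\ell_0}\longrightarrow0.$$

The expected squared Frobenius norm of $P^{-1}\sum_kz_kz_k^\top-I/m$ is at most $1/P$. The second property therefore fails with probability at most $m^2/P\to0$. Fix a codebook with both properties.

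*Step 2: a Lipschitz uncertainty.* By Assumption 2 and (F1), the inverse of $v\mapsto\Phi_\nu(0,v)$ extends to a $c$-Lipschitz map $\mathcal D=(\mathcal D_1,\dots,\mathcal D_\nu)$ on $\mathbb R^d$, with $\mathcal D(0)=0$.

Let $\chi$ equal $0$ below $1-2\delta$, equal $1$ above $1-\delta$, and be linear in between. For a *word* $\mathbf k\in\{1,\dots,P\}^\nu$, define

$$\alpha_{\mathbf k}(x)=\min_{1\le i\le\nu}\chi\big(\langle\operatorname{Proj}_\varrho\mathcal D_i(x),z_{k_i}\rangle\big).$$

Call $\mathbf k$ *active* at $x$ if $\alpha_{\mathbf k}(x)>0$. Each $\alpha_{\mathbf k}$ is $c/\delta$-Lipschitz, and at most $\ell:=\ell_0^\nu$ words are active at any point.

A controller can activate old words by replaying them. We use a hidden threshold to prevent it from exploiting this. Draw $\omega_{\mathbf k}$ uniformly from $[0,2]$ for each word. Draw $\pi(S)$ uniformly from $\{1,\dots,P\}$ for each set $S$ of words. All draws are independent. Put

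$$\vartheta(x)=\operatorname{dist}\Big(\sum_{\mathbf k}\omega_{\mathbf k}\alpha_{\mathbf k}(x),\,2\mathbb Z\Big),\qquad S(x)=\{\mathbf k:\alpha_{\mathbf k}(x)>\vartheta(x)\},$$

$$\gamma(x)=\min_{\mathbf k}|\alpha_{\mathbf k}(x)-\vartheta(x)|,\qquad h(x)=\min\{1,\gamma(x)/\beta\}\,z_{\pi(S(x))},$$

where

$$N=\lceil8c^2(H+1)\rceil,\qquad\beta=\frac1{16N(\ell+1)}.$$

At most $2\ell$ words are active at one or both of any two points. Thus $\vartheta$ is $4\ell c/\delta$-Lipschitz, and every $\alpha_{\mathbf k}-\vartheta$ is $L_1$-Lipschitz, where $L_1=5\ell c/\delta$.

If $S(x)=S(x')$, then $\|h(x)-h(x')\|\le L_1\|x-x'\|/\beta$. Otherwise, some $\alpha_{\mathbf k}-\vartheta$ is positive at one point and nonpositive at the other. Then $\gamma(x)+\gamma(x')\le L_1\|x-x'\|$, which gives the same bound. Hence $h\in\mathcal H_{L_0}$ with $L_0=L_1/\beta$, independently of $m$.

*Step 3: the mission.* Use $n=\lfloor P^\nu/(8N^2\ell)\rfloor$ maneuvers of duration $N$. For each one, draw independent uniform indices $k_{-\nu},\dots,k_{-1}$, put $v_i=z_{k_i}$ for $i<0$, and start at $\Phi_\nu(0,(v_{-\nu},\dots,v_{-1}))$. Throughout the maneuver,

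$$\mathcal D(x_t)=(v_{t-\nu},\dots,v_{t-1}).$$

Condition on the private randomness of the controller. Reveal the initial indices when each maneuver starts. At step $t$, after $u_t^a$ has been chosen, reveal $\omega_{\mathbf k}$ for the words active at $x_t$, and then reveal $k_t:=\pi(S(x_t))$. The revealed values determine all observations. The unrevealed values remain independent and uniform.

Let $\mathbf k_t=(k_{t-\nu},\dots,k_{t-1})$. Call step $t$ *good* if

- (a) $\mathbf k_t$ was not active at any earlier step of the mission;
- (b) $\gamma(x_t)\ge\beta$;
- (c) $|\langle u_t^a,z_{k_t}\rangle|\le\delta$.

A good step has $v_t=z_{k_t}+u_t^a$, so $\|v_t\|\le\varrho$ and $\langle v_t,z_{k_t}\rangle\ge1-\delta$. Therefore, if all earlier steps of the current maneuver are good, then

$$\alpha_{\mathbf k_t}(x_t)=1,\qquad\|x_t\|\ge\frac1{2c}.$$

*Step 4: probability of a first bad step.* Suppose that the earlier steps of the maneuver are good and that (a) holds. Then $\omega_{\mathbf k_t}$ is unrevealed and has coefficient one, so $\vartheta(x_t)$ is uniform on $[0,1]$. The numbers $\alpha_{\mathbf k}(x_t)$ take at most $\ell+1$ values. Hence (b) fails with conditional probability at most $2\beta(\ell+1)$.

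If (b) also holds, then $\mathbf k_t\in S(x_t)$. Each earlier set $S(x)$ contained only words active at that earlier step, so $S(x_t)$ is new. Thus $k_t$ is uniform given everything revealed before it. By the second property of the codebook, (c) fails with conditional probability at most $2U^2/(m\delta^2)$.

It remains to treat (a). Let $\tilde k_i=k_i$ if $i<0$, or if the earlier steps of the maneuver are good and (a) and (b) hold at step $i$. Otherwise, let $\tilde k_i$ be a fresh uniform index. Each $\tilde k_i$ is uniform given all that precedes it. These indices are therefore independent of one another and of earlier maneuvers. When the steps before $t$ are good, $\mathbf k_t=(\tilde k_{t-\nu},\dots,\tilde k_{t-1})$.

At most $nN\ell$ words were active in earlier maneuvers. The word $(\tilde k_{t-\nu},\dots,\tilde k_{t-1})$ is among them with probability at most $nN\ell/P^\nu$. The words active at $x_0,\dots,x_{t-1}$ number at most $N\ell$ and are determined before $\tilde k_{t-1}$ is drawn. The same word is among these with probability at most $N\ell/P$.

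A maneuver therefore contains a bad step with probability at most

$$N\Big(\frac{nN\ell}{P^\nu}+\frac{N\ell}P+2\beta(\ell+1)+\frac{2U^2}{m\delta^2}\Big)\le\frac14+o(1).$$

For large $m$, this is at most $1/2$. Averaging over the construction and the controller's randomness gives

$$\mathbb E\mathcal J\ge\frac{nN}{8c^2}\ge n(H+1).$$

For each controller, some fixed uncertainty and mission achieve at least this average. Thus $T(L,H)\ge n\ge e^{\nu m(C-\eta)}$ for large $m$. ∎

### Proof of Proposition 1

Let $y_t$, $t\ge-\nu$, be independent and uniform on $B_1$. Put $v_t=y_t$ for $t<0$, and start at $\Phi_\nu(0,(v_{-\nu},\dots,v_{-1}))$. Run the controller with $y_t$ in place of $h(x_t)$ for $N=\lfloor\frac12(L/(2c))^{\nu m/2}\rfloor$ steps.

If $s<t$ and $\|x_t-x_s\|<2/L$, then $\|v_{t-i}-v_{s-i}\|<2c/L$ for $i=1,\dots,\nu$. By successive conditioning, this has probability at most $(2c/L)^{\nu m}$. The event $E$ that $x_0,\dots,x_{N-1}$ are $2/L$-separated therefore has probability at least $7/8$.

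Also, $\|x_t\|\ge\|v_{t-1}\|/c$ and $\mathbb P(\|v_{t-1}\|\ge1/2)\ge1/2$. Hence $\mathbb E[\mathcal J\mathbf 1_E]\ge3N/(32c^2)$.

Choose a realization in $E$ with at least this cost. The assignment $x_t\mapsto y_t$ is $L$-Lipschitz and extends by (F1) to some $h\in\mathcal H_L$. The deterministic controller produces the same trajectory under $h$. ∎

### Proof of Proposition 2

Let $N$ be the stated time bound; we may assume $N\ge1$. Put $y_t=g^\dagger x_t$ and $\xi_t=g^\dagger f(x_t)+u_t$, so that $y_{t+1}=\xi_t+h(x_t)$. Let $z_0=y_0/\|y_0\|$, and draw independent uniform unit vectors $z_1,\dots,z_N$. For $0\le i<N$, define

$$E_i=\{y:\langle y,z_i\rangle\ge\tfrac23,\ \ \langle y,z_k\rangle\le\tfrac13\text{ for all }k>i\}.$$

These sets are at distance at least $1/3$ from one another. By (F1), there is $h\in\mathcal H_L$ with $h(x)=z_{i+1}$ whenever $g^\dagger x\in E_i$.

Consider the auxiliary trajectory that uses $z_{t+1}$ in place of $h(x_t)$ and stops as soon as $\|\xi_t\|>2Y$. Along it, $\|y_t\|\le3Y$, and $(y_t,\xi_t)$ is independent of $(z_k)_{k>t}$.

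Call the trajectory *bad* if $\langle\xi_t,z_{t+1}\rangle<-1/3$ at an executed step, or if $\langle y_t,z_k\rangle>1/3$ at a reached state for some $k>t$. By (F3), the probability of this is at most

$$2N^2\exp\big(-(m-1)/(162Y^2)\big)\le\tfrac12.$$

Fix vectors $z_k$ for which the same bound holds over the controller's randomness.

On a trajectory that is not bad, $y_t\in E_t$ at each reached time $t<N$. The auxiliary and true trajectories then coincide. A stop would force the true $\|y_{t+1}\|$ above $2Y-1\ge Y$, which has probability zero. Thus $\|y_t\|\ge2/3$ for all $t<N$ with probability at least $1/2$. ∎

### Proof of Proposition 3

It suffices to recover Lemma 3 with estimates of the form allowed in Lemma 2. At step $0$ of a level $j\ge1$, use $\hat h_0=b_j$. Its error is at most $2L\sigma_j\le r_0$, so this step never fails.

For every other pair $(j,t)$ with $t\ge0$, use a separate learner. Its target is

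$$W^*(y)=h(\Phi_1(0,y))-b_j,$$

evaluated at $y=v_{t-1}$. Multiply radii, arguments and values by $2^j$, and write $R=R_{t-1}$ and $r=r_{t-1}$. Then $W^*$ is $cL$-Lipschitz and bounded by $c_3$ on $B_{R+r}$. Moreover, $v_{t-1}=a+R\Psi(Z)$, where $a\in B_r$ is determined before $Z$ is drawn. Both $a$ and $Z$ are known at step $t$.

For a parameter $s$ to be chosen, define $\Omega$, $Q$ and $M'$ as in Step 3 of the proof of Lemma 1, with the single pair $(R,r)$. Let $\mathrm{He}(z)$ list the $d_k=\binom{m+k}k$ orthonormal Hermite polynomials of degree at most $k$. Define the feature $\phi\in L^2(Q)$ by

$$\phi(y)=\frac{\operatorname{vol}\Omega}{\operatorname{vol}B_R}\,\mathbf 1_{\{\|y-a\|<R\}}\,\mathrm{He}(Z)^\top\mathrm{He}\Big(\Psi^{-1}\Big(\frac{y-a}R\Big)\Big).\tag{15}$$

Replace $\phi$ by zero if $\|\mathrm{He}(Z)\|^2>s^2d_k$, an event of probability at most $s^{-2}$. Orthonormality gives $\|\phi\|^2_{L^2(Q)}\le\bar\sigma^2:=s^2d_kM'$.

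Outside that event, $\int W^*\phi\,dQ$ is the value at $Z$ of the projection under $\Pi_k$ of $z\mapsto(W^*\mathbf 1_\Omega)(a+R\Psi(z))$. Put $\varepsilon=W^*(v_{t-1})-\int W^*\phi\,dQ$. Conditionally on the history before $Z$, (F4) gives

$$\mathbb E\|\varepsilon\|^2\le\frac{e(cLR)^2}{k+1}+\frac{2c_3^2}{s^2}.$$

Since $R\le U$, we can choose $k$ and $s$, independently of $m$ and $j$, so that this is at most $(1-\theta)4^{-q-1}r_*^2/\tau$.

Start with weights $W=0$ in $L^2(Q;\mathbb R^m)$, and take $y_t=\operatorname{Proj}_{c_3}\int W\phi\,dQ$ in the rescaled Lemma 2. At a failure, put $\tilde y=W^*(v_{t-1})-\int W\phi\,dQ$ and update

$$W\leftarrow W+\frac\theta{\bar\sigma^2}\,\phi\,\tilde y.\tag{16}$$

As in [1, Lemma 1], expanding the square shows that $\|W-W^*\|_{L^2(Q)}^2$ changes by at most

$$\frac\theta{\bar\sigma^2}\big(2\tilde y^\top(\varepsilon-\tilde y)+\theta\|\tilde y\|^2\big)\le\frac\theta{\bar\sigma^2}\big(\|\varepsilon\|^2-(1-\theta)\|\tilde y\|^2\big).$$

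Every failure has $\|\tilde y\|>r_*$. Sum over failures, extend the sum of $\|\varepsilon\|^2$ to all executions of step $t$, and take expectations. The expected number of failures of this learner is at most

$$\frac{4^{-q-1}n_j}\tau+\frac{c_3^2\bar\sigma^2}{\theta(1-\theta)r_*^2}.$$

By (13), $\bar\sigma^2\le Ke^{K\sqrt m}M$. Summing over $t$ gives the conclusion of Lemma 3, and the proof of Theorem 1 applies unchanged. ∎
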